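# Limits of the inverse Nash theorem for concave games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse Nash problem of Cotrina and Fierro asks for payoff functions with a prescribed set of equilibria. We study it for two or more players whose strategy sets are compact, convex and of positive finite dimension. If the payoffs need only be continuous, every non-empty closed set can be prescribed. We show how much of this survives when each payoff must also be concave, or quasi-concave, in the player's own strategy. For two players choosing from intervals, we characterize the equilibrium sets explicitly. In every other case, the family of equilibrium sets is complete analytic, so no Borel criterion describes it. Moreover, if the strategy sets are cubes, one of dimension at least four and another of dimension at least two, no algorithm decides whether a rational polyhedron is an equilibrium set.

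**Keywords:** Inverse Nash theorem; Inverse maximum theorem; Concave game; Complete analytic set; Undecidability.

**MSC (2020):** 91A10; 54H05; 54H25; 03D35

## 1 Introduction

In 1997, Komiya [14] proved a converse of Berge's maximum theorem. In Euclidean spaces, an upper semicontinuous correspondence with non-empty compact convex values is the argmax correspondence of a continuous function that is quasi-concave in the decision variable. In 2008, Yamauchi [20] extended this to locally convex spaces, for correspondences with $G_\delta$ graph. In 2022, Cotrina and Fierro [6] carried the question over to games. Their inverse Nash theorem [6, Proposition 13] prescribes a closed $G_\delta$ set of equilibria and asks only continuity of the payoffs. On the other hand, the existence theorems which they study [6, Theorems 14 and 15] require convex sets of best replies. This raises the question of whether the inverse Nash theorem can be improved so as to deliver quasi-concave payoffs, as Komiya's theorem does.

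Most earlier work on prescribed equilibria concerns mixed extensions of finite games. In 2003, Datta [7] realized every real algebraic variety, up to isomorphism, by totally mixed equilibria. In 2011, Lehrer, Solan and Viossat [15] described the sets of equilibrium payoffs of bimatrix games. In 2016, Levy [16] and Vigeral and Viossat [18] obtained every non-empty compact semi-algebraic subset of a cube as a projection of an equilibrium set, by adding players. In the problem of Cotrina and Fierro, by contrast, the players and their strategy sets are fixed and the set must be obtained exactly.

We prove three results on this problem for continuous quasi-concave payoffs. There are at least two players, and the strategy sets are compact, convex and of positive finite dimension.

- For two players choosing from intervals, two elementary conditions characterize the equilibrium sets among all non-empty closed sets (Theorem 3).
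- This is the only case in which the equilibrium sets form a Borel family. As soon as the total dimension is at least three, the family is complete analytic (Theorem 4).
- When the strategy sets are cubes, one of dimension at least four and another of dimension at least two, the problem is undecidable for rational polyhedra (Theorem 6).

We are not aware of earlier versions of these theorems, but several ingredients are classical. The crossing argument in Theorem 3 goes back, for continuous functions with finitely many intersections, to Baxter [1] and Baxter and Joichi [2]. The proof of Theorem 4 codes trees by a connectedness property; see Debs and Saint Raymond [8] for the descriptive complexity of connectedness itself. Theorem 6 follows the familiar route from the word problem to topology. Related problems on extending maps and on robust zeros were proved undecidable in [4] and [10].

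Section 2 fixes notation and gives two auxiliary lemmas. Section 3 contains the three theorems. Consequences for generalized Nash games and for fixed points appear in Sections 4 and 5, and Section 6 concludes.

## 2 Preliminaries

Throughout, $p\ge2$, each $C_i$ is a compact convex subset of a Euclidean space with $\dim C_i\ge1$, and $C=\prod_{i=1}^pC_i$. As in [6], $NG(\theta_i,C_i)$ is the set of Nash equilibria for the payoffs $\theta_i:C\to\mathbb R$. We call it an *equilibrium set* when every $\theta_i$ is continuous on $C$ and quasi-concave in $x_i$. The family of equilibrium sets is denoted by $\mathcal N(C)$. Its members are closed, and they are non-empty by the Debreu–Fan–Glicksberg theorem.

A correspondence between compact subsets of Euclidean spaces is *Kakutani* if it has a closed graph and non-empty convex values. Such a correspondence is upper semicontinuous. Kakutani correspondences $M_i:C_{-i}\rightrightarrows C_i$ *realize* the set
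$$\{x\in C:\ x_i\in M_i(x_{-i})\text{ for all }i\}.$$

The first lemma is essentially Komiya's theorem. We include a proof that gives concavity.

**Lemma 1.** *For $Z\subseteq C$, the following are equivalent:*

*(a) $Z=NG(\theta_i,C_i)$ for continuous payoffs $\theta_i$ that are concave in $x_i$;*

*(b) $Z\in\mathcal N(C)$;*

*(c) $Z$ is realized by Kakutani correspondences.*

**Proof.** Clearly (a) implies (b), and Berge's theorem shows that (b) implies (c).

Let $M:X\rightrightarrows Y$ be Kakutani, with $Y$ convex, and let $(x,y)\notin\operatorname{gra}(M)$. Choose an affine function $l$, at most $1$ on $Y$, that is positive at $y$ and negative on $M(x)$. Choose a continuous $b:X\to[0,1]$ that is positive exactly on the open set $\{x': l<0\text{ on }M(x')\}$. The function $b(x')\max\{l(y'),0\}$ is convex in $y'$, vanishes on $\operatorname{gra}(M)$, and is positive near $(x,y)$.

By the Lindelöf property, countably many such functions $\psi_k$ have $\operatorname{gra}(M)$ as their common zero set. Since $M$ has non-empty values, it is the argmax correspondence of $-\sum_k2^{-k}\psi_k$. Applying this to each $M_i$ shows that (c) implies (a). ∎

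The second lemma allows us to enlarge strategy sets and to add players.

**Lemma 2.** *(i) Let $\varphi:C_1\to D_1$ be an affine surjection, let $D_i\subseteq C_i$ be compact and convex for $i\ge2$, and put $D=\prod_iD_i$. If $Z\in\mathcal N(D)$, then*
$$Z^\varphi=\{x\in C:\ (\varphi(x_1),x_{-1})\in Z\}\in\mathcal N(C).$$

*(ii) Let $e\ne e'$ be points of a further strategy set $C_{p+1}$, and let $Z\subseteq C$. Then $Z\in\mathcal N(C)$ if, and only if,*
$$Z^+=(Z\times[e,e'])\cup(C\times\{e,e'\})\in\mathcal N(C\times C_{p+1}).$$

**Proof.** (i) Let $(M_i)$ realize $Z$. Define $r:C\to D$ by applying $\varphi$ to the first coordinate and the nearest point projection onto $D_i$ to each other coordinate. The correspondences $\varphi^{-1}(M_1(r(x)_{-1}))$ and $M_i(r(x)_{-i})$, $i\ge2$, realize $Z^\varphi$.

(ii) Let $(M_i)$ realize $Z$, and put $M^+_{p+1}\equiv[e,e']$. For $i\le p$, let $M_i^+(x_{-i},w)$ be $C_i$ if $w\in\{e,e'\}$, and $M_i(x_{-i})$ otherwise. These correspondences realize $Z^+$.

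Conversely, if $(M_i^+)$ realize $Z^+$, convexity gives $M^+_{p+1}(x)\supseteq[e,e']$ for every $x\in C$. Hence the correspondences $M_i^+(\cdot,(e+e')/2)$, $i\le p$, realize $Z$. ∎

Let $\mathcal K(C)$ be the space of non-empty compact subsets of $C$, with the Hausdorff metric. Its Borel $\sigma$-algebra is generated by the sets $\{Z:Z\cap F\neq\emptyset\}$, where $F$ may range over either the open or the closed subsets of $C$.

A subset of a Polish space is *analytic* if it is the image of a Borel subset of a Polish space under a Borel map. It is *complete analytic* if, in addition, every analytic set is its preimage under some Borel map. A complete analytic set is not Borel.

A *tree* is a non-empty set of finite sequences from $\mathbb N=\{0,1,\dots\}$ that is closed under initial segments. The trees form a Polish space in the product topology. We write $|s|$ for the length of $s$, and $sn$ for $s$ followed by $n$.

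We use three known facts.

- **(F1)** A Borel subset of a product of Polish spaces $X\times Y$ with countable sections over $X$ has a Borel projection on $X$ (Lusin–Novikov; [13, Theorem 18.10]).
- **(F2)** The trees with an infinite branch form a complete analytic set [13, Theorem 27.1].
- **(F3)** There is a finitely presented group for which no algorithm decides whether a word represents the identity (Novikov–Boone; see [3]).

## 3 Main results

### 3.1 Two players with one-dimensional strategies

Let $Z\subseteq[0,1]^2$ be non-empty and closed, and let $A$ and $B$ be its projections on the first and second axes. For $a\in A$ and $b\in B$, put
$$V(a)=\operatorname{conv}\{y:(a,y)\in Z\},\qquad H(b)=\operatorname{conv}\{x:(x,b)\in Z\}.$$
Both correspondences have closed graphs. The endpoints of $V(a)$ lie in $B$, and those of $H(b)$ lie in $A$.

A *gap* of $A$ is a bounded component $(a,a')$ of $\mathbb R\setminus A$. We call it *one-sided* if there is a non-empty open interval $O\subseteq(0,1)$ such that

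- $\overline O$ meets both $V(a)$ and $V(a')$, and
- $Z\cap([0,1]\times O)$ is contained in $\{x\le a\}$ or in $\{x\ge a'\}$.

One-sided gaps of $B$ are defined by exchanging the coordinates.

**Theorem 3.** *Let $C_1=C_2=[0,1]$. A non-empty closed set $Z\subseteq C_1\times C_2$ is an equilibrium set if, and only if, the following two conditions hold:*

*(i) every $(x,y)\in A\times B$ with $y\in V(x)$ and $x\in H(y)$ belongs to $Z$, and*

*(ii) every gap of $A$ and every gap of $B$ is one-sided.*

**Proof.** *Necessity.* Let $M_1,M_2$ realize $Z$, and draw both graphs in the $(x,y)$-plane. Convexity gives $V(x)\subseteq M_2(x)$ on $A$ and $H(y)\subseteq M_1(y)$ on $B$. This proves (i).

Let $(a,a')$ be a gap of $A$. The part of $\operatorname{gra}(M_2)$ over $(a,a')$ is connected, because its projection onto $(a,a')$ is a closed map with connected fibres. It has a limit point $(a,c)$, and $c\in M_2(a)$. If $c\notin V(a)$, adjoin the vertical segment from $(a,c)$ to the nearest point of $\{a\}\times V(a)$, omitting that last point. Do the same at $a'$.

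We obtain a connected set $G\subseteq\operatorname{gra}(M_2)\setminus Z$ lying over $[a,a']$. Its projection on the second axis is an interval whose closure meets $V(a)$ and $V(a')$.

Since $G$ misses $\operatorname{gra}(M_1)$, it lies in one of the disjoint relatively open sets $\{x<\min M_1(y)\}$ and $\{x>\max M_1(y)\}$. By symmetry, suppose it lies in the first. Its projection is then contained in a component of the relatively open set $\{y\in[0,1]:\min M_1(y)>a\}$. Let $O$ be the interior in $\mathbb R$ of this component. Every point of $Z$ with $y\in O$ has $x>a$, hence $x\ge a'$. So the gap is one-sided. The same argument applies to the gaps of $B$.

*Sufficiency.* Put $M_2=V$ on $A$. For $x<\min A$ put $M_2(x)=\{\min V(\min A)\}$, and for $x>\max A$ put $M_2(x)=\{\min V(\max A)\}$.

For each gap $I=(a,a')$ of $A$, choose an interval $O_I$ witnessing one-sidedness. Enlarging it as much as possible, we may assume that its endpoints lie in $B\cup\{0,1\}$. Notice that
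$$\text{the sets }H(b),\ b\in B\cap O_I,\ \text{ all lie in }[0,a]\text{ or all lie in }[a',1].\tag{1}$$
If $V(a)$ meets $V(a')$, the intervals $V(a)$, $V(a')$ and $\overline{O_I}$ meet pairwise. They then have a least common point $c$, which belongs to $B$. On $I$ we put $M_2(x)=\{f_I(x)\}$, where $f_I$ is of one of three kinds.

- *Segment.* If $V(a)\cap V(a')=\emptyset$, let $c\in V(a)$ and $c'\in V(a')$ be the nearest points of these intervals. The graph of $f_I$ is the open segment joining $(a,c)\in Z$ to $(a',c')\in Z$. Then $f_I(I)\subseteq O_I$.

- *Constant.* If $V(a)\cap V(a')\ne\emptyset$ and $H(c)\cap I=\emptyset$, put $f_I\equiv c$.

- *Tent.* In the remaining case $H(c)\supseteq[a,a']$, so by (1) the point $c$ is an endpoint of $O_I$. Put $f_I(x)=c\pm\eta\,d(x,A)$, with the sign pointing into $O_I$. Take $\eta\in(0,1)$ so small that $f_I(I)\subseteq O_I$ and
$$\text{each gap of }B\text{ meeting }f_I(I)\text{ has }c\text{ as an endpoint or has both endpoints in }O_I.\tag{2}$$
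Property (2) is automatic if $B\cap O_I=\emptyset$. Otherwise it suffices to keep $f_I(I)$ strictly between $c$ and a point of $B\cap O_I$.

Define $M_1$ symmetrically, with functions $g_J$ on the gaps $J$ of $B$.

To see that $M_2$ has a closed graph, let $(x_n,y_n)\to(x,y)$ with $y_n\in M_2(x_n)$. If infinitely many $x_n$ lie in $A$, or in a single component of $[0,1]\setminus A$, then $y\in M_2(x)$ by construction. Otherwise we may assume that the $x_n$ lie in distinct gaps $(a_n,a_n')$, whose lengths tend to zero. The point $y_n$ is within $a_n'-a_n$ of $\operatorname{conv}(V(a_n)\cup V(a_n'))$. Since $V$ has a closed graph and convex values, $y\in V(x)$. Thus $M_2$ is Kakutani, and so is $M_1$.

We now find the common points of the two graphs. In $A\times B$ they form $Z$, by (i). There is none with $x\notin[\min A,\max A]$, because there $y\in B$ and $H(y)\subseteq[\min A,\max A]$. There is none with $x$ in a gap and $y\in B$, by (1) and the definition of the constant kind. The symmetric statements also hold.

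It remains to consider gaps $I=(a,a')$ and $J=(b,b')$, and a point $(x,y)\in I\times J$ with $y=f_I(x)$ and $x=g_J(y)$. Neither function is constant, because the constant values lie in $B$ and $A$, respectively. They are not both tents, since that would give $d(y,B)<d(x,A)<d(y,B)$.

By symmetry, suppose $g_J$ is a segment. Then one of $H(b),H(b')$ lies in $[0,a]$ and the other lies in $[a',1]$. By (1), $b$ and $b'$ are not both in $O_I$. Moreover, neither $H(b)$ nor $H(b')$ contains $[a,a']$. Hence (2) shows that $f_I$ is not a tent.

So $f_I$ is a segment from $(a,c)$ to $(a',c')$, and $J$ lies between $c$ and $c'$. The open interval between $c$ and $c'$ is contained in $O_I$, so it shares an endpoint with $J$. After reflecting the axes, we may assume $c=b<b'\le c'$. Then $a\in H(b)\subseteq[0,a]$, and the graph of $g_J$ joins $(a,b)$ to a point $(a'',b')$ with $a''\ge a'$. The two segments share two points, so their slopes agree:
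$$\frac{c'-b}{a'-a}=\frac{b'-b}{a''-a}.$$
This forces $c'=b'$ and $a''=a'$. Both graphs are therefore the same diagonal of $I\times J$.

For each such pair of gaps, replace $f_I$ by a continuous, monotone, strictly convex function with the same limits at $a$ and $a'$. Its graph stays in $I\times J$ and misses that diagonal. The proof that $M_2$ has a closed graph is unaffected, and now $M_1,M_2$ realize $Z$. Lemma 1 completes the proof. ∎

**Example.** A circle violates (i). The set $\{0,1\}\times[0,h]$ satisfies (i) for every $h\in[0,1]$. It is an equilibrium set exactly when $h<1$, in which case we may take $O=(h,1)$.

### 3.2 No Borel criterion in higher dimension

The next result shows that no Borel criterion, such as the one in Theorem 3, exists in any other case.

**Theorem 4.** *Let $d=\sum_{i=1}^p\dim C_i$. If $d=2$, then $\mathcal N(C)$ is a Borel subset of $\mathcal K(C)$. If $d\ge3$, it is complete analytic.*

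We first associate a planar set with each tree. Choose non-empty open intervals $I_s=(\alpha_s,\beta_s)$, indexed by the finite sequences $s$, such that $I_\emptyset=(0,1)$ and
$$\alpha_s<\alpha_{s0}<\beta_{s0}<\alpha_{s1}<\beta_{s1}<\cdots,\qquad\lim_n\beta_{sn}=\beta_s.$$
For a tree $T$ and $u\in[0,1]$, put
$$\ell_T(u)=\inf\big(\{1\}\cup\{2^{-|s|}:\ s\in T,\ u\in I_s\}\big).$$
This function is upper semicontinuous, so
$$Y_T=\{(u,v)\in[0,1]^2:\ v\le\ell_T(u)\}$$
is compact. Let $W_T\subseteq Y_T$ be the closure of the union of $[0,1]\times\{0\}$ and the graph of $\ell_T$.

**Lemma 5.** *The map $T\mapsto W_T$ is Borel, and the following are equivalent:*

*(a) $T$ has an infinite branch;*

*(b) there is a continuous $g:[0,1]^2\to[0,1]$ with $W_T=\{(u,v)\in Y_T:g(u,v)=u\}$;*

*(c) there is a Kakutani correspondence $G:[0,1]^2\rightrightarrows[0,1]$ with $u\notin G(u,v)$ for all $(u,v)\in Y_T\setminus W_T$.*

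**Proof.** An open set meets $W_T$ exactly when it meets $[0,1]\times\{0\}$ or contains a point $(u,\ell_T(u))$ with $\ell_T(u)>0$. A given $u$ lies in at most one $I_s$ of each length. Hence a positive value $\ell_T(u)$ is determined by whether finitely many sequences belong to $T$. The trees for which $W_T$ meets a given open set therefore form an open set, and the map is Borel.

Assume (a). Since $\overline{I_{sn}}\subseteq I_s$, the intervals along an infinite branch have a common point $u^*$, and $\ell_T(u^*)=0$. The only point of $Y_T$ over $u^*$ is $(u^*,0)\in W_T$. Thus (b) holds with
$$g(u,v)=u+(u^*-u)\min\{1,d((u,v),W_T)\}.$$
Clearly (b) implies (c).

Assume (c), and put $L=Y_T\setminus W_T$. For $(u,v)\in L$, let $\sigma(u,v)=1$ if $G(u,v)\subseteq(u,1]$, and $\sigma(u,v)=-1$ if $G(u,v)\subseteq[0,u)$. By upper semicontinuity, $\sigma$ is locally constant on $L$.

Put $v_k=\frac34\,2^{-k}$. The second coordinate of a point of $W_T$ is zero or a power of $1/2$, so every point of $Y_T$ at height $v_k$ lies in $L$. If $|s|=k$, then $\alpha_s$ and $\beta_s$ lie in no $I_r$ with $|r|\ge k$. Hence $(\alpha_s,v_k)$ and $(\beta_s,v_k)$ belong to $L$. Call $s$ *switching* if $s\in T$ and $\sigma$ takes different values at these two points.

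The empty sequence is switching, because $\sigma(0,v_0)=1$ and $\sigma(1,v_0)=-1$. To prove (a), it suffices to show that every switching $s$ has a switching extension $sn$.

Let $k=|s|$, $P_0=(\alpha_s,\alpha_{s0})$ and $P_{n+1}=(\beta_{sn},\alpha_{s(n+1)})$. On each $P_n$ we have $\ell_T=2^{-k}$, so the open rectangle $R_n=P_n\times(0,2^{-k})$ lies in $L$. Consequently, $\sigma$ has a constant value $\sigma_n$ on $\overline{R_n}\cap L$. In particular, $\sigma_0=\sigma(\alpha_s,v_k)$. Since the intervals $P_n$ converge to $\beta_s$, we also have $\sigma_n=\sigma(\beta_s,v_k)$ for large $n$. Thus $\sigma_n\ne\sigma_{n+1}$ for some $n$.

If $sn\notin T$, then $\ell_T=2^{-k}$ on the open interval $P_n\cup\overline{I_{sn}}\cup P_{n+1}$. In that case $R_n$ and $R_{n+1}$ lie in one open rectangle contained in $L$, which is impossible. So $sn\in T$, and
$$\sigma(\alpha_{sn},v_{k+1})=\sigma_n\ne\sigma_{n+1}=\sigma(\beta_{sn},v_{k+1}).$$
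Hence $sn$ is switching. ∎

**Proof of Theorem 4.** *The case $d=2$.* We may assume $C=[0,1]\times[0,1]$ and use Theorem 3. The relation "$x\in A$ and $y\in V(x)$" is closed in $(Z,x,y)$, and so is its analogue for $H$. The sets violating (i) therefore form the projection of a $\sigma$-compact set, which is $\sigma$-compact.

Let $\mathcal G$ be the set of triples $(Z,a,a')$ such that $(a,a')$ is a gap of $A$. It is defined by closed conditions together with $a<a'$, so it is $\sigma$-compact. Such a gap is one-sided exactly when there are $c<c'$ in $[0,1]$ for which $[c,c']$ meets $V(a)$ and $V(a')$, and $Z$ misses $[0,a')\times(c,c')$ or $(a,1]\times(c,c')$. Apart from $c<c'$, these conditions are closed. So the one-sided gaps form a $\sigma$-compact set $\mathcal G_1\subseteq\mathcal G$.

Each $Z$ has countably many gaps, so by (F1) the projection of $\mathcal G\setminus\mathcal G_1$ on $\mathcal K(C)$ is Borel. The same holds for the gaps of $B$. Hence $\mathcal N(C)$ is Borel.

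*Analyticity.* The admissible tuples $(\theta_i)$ form a Polish space under the uniform metric. For a closed $F\subseteq C$, the tuples with an equilibrium in $F$ form a closed set. So $(\theta_i)\mapsto NG(\theta_i,C_i)$ is a Borel map, and its image $\mathcal N(C)$ is analytic.

Now let $d\ge3$, and fix an affine surjection $\varphi:C_1\to[0,1]$. By (F2), it suffices to assign to each tree $T$, in a Borel way, a set that belongs to $\mathcal N(C)$ exactly when $T$ has an infinite branch.

*Two players.* After relabelling the players and changing affine coordinates, $C_2$ contains the square $[0,1]^2$. Put
$$Z_T=\{(u,(u,v)):\ (u,v)\in W_T\}\subseteq[0,1]\times[0,1]^2.$$
If $T$ has an infinite branch, take $g$ from Lemma 5. The correspondences
$$M_1(u,v)=\{g(u,v)\},\qquad M_2(t)=\{t\}\times[0,\ell_T(t)]$$
realize $Z_T$. By Lemma 2(i), $Z_T^\varphi\in\mathcal N(C)$.

Conversely, let $M_1,M_2$ realize $Z_T^\varphi$, and put $G(u,v)=\varphi(M_1(u,v))$. Suppose $(u,v)\in Y_T$ and $u=\varphi(x)$ for some $x\in M_1(u,v)$. The convex set $M_2(x)$ contains $(u,0)$ and $(u,\ell_T(u))$, hence also $(u,v)$. So $(x,(u,v))\in Z_T^\varphi$, that is, $(u,v)\in W_T$. Thus $G$ satisfies Lemma 5(c), and $T$ has an infinite branch.

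*Three players.* Identify a segment of $C_2$ with $[0,1]$ and a segment of $C_3$ with $[-1,2]$. Let $\bar u$ be the point of $[0,1]$ nearest to $u$, and put
$$Z_T=\{(\bar u,v,u):\ u\in[-1,2],\ (\bar u,v)\in W_T\}\ \cup\ \big([0,1]^2\times\{-1,2\}\big).$$
Suppose $T$ has an infinite branch, and take $g$ as before. Let $M_3\equiv[-1,2]$. For $u\in\{-1,2\}$, let $M_1(v,u)=M_2(t,u)=[0,1]$. For $-1<u<2$, let
$$M_1(v,u)=\{g(\bar u,v)\},\qquad M_2(t,u)=\begin{cases}[0,\ell_T(\bar u)],&t=\bar u,\\ \{0\},&t\ne\bar u.\end{cases}$$
These correspondences are Kakutani. A common point $(t,v,u)$ of their graphs with $-1<u<2$ has $t=\bar u$, since otherwise $v=0$ and $t=g(\bar u,0)=\bar u$. By Lemma 5(b), they realize $Z_T$. Hence $Z_T^\varphi\in\mathcal N(C)$.

Conversely, let $M_1,M_2,M_3$ realize $Z_T^\varphi$. Convexity gives $M_3(x,v)\supseteq[-1,2]$ for all $x\in C_1$ and $v\in[0,1]$. It also gives $M_2(x,u)\supseteq[0,\ell_T(u)]$ whenever $\varphi(x)=u$. As in the case of two players, $G(u,v)=\varphi(M_1(v,u))$ satisfies Lemma 5(c).

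*More players.* Apply Lemma 2(ii) $p-3$ times to the sets just constructed for the first three players.

In every case, the set assigned to $T$ has the form $\Phi^{-1}(W_T)\cup E$, where $E$ is a fixed compact set and $\Phi$ is a fixed continuous map on a compact subset of $C$. For a closed $F\subseteq C$, the set $\Phi^{-1}(W_T)$ meets $F$ exactly when $W_T$ meets the compact set $\Phi(F\cap\operatorname{dom}\Phi)$. By Lemma 5, the assignment is Borel. ∎

### 3.3 No algorithm for polyhedra

The proof of Theorem 4 uses sets with infinitely many pieces, so one might still hope for an effective criterion for simpler sets. A *rational polyhedron* is a finite union of convex polytopes, each given by a list of vertices with rational coordinates. In the square, the conditions of Theorem 3 for such a set form a first-order sentence about the real field. They can therefore be decided by Tarski's procedure. In general no such procedure exists.

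**Theorem 6.** *Let $C_i=[0,1]^{d_i}$, with $d_1\ge4$ and $d_2\ge2$. No algorithm decides whether a given non-empty rational polyhedron in $C$ belongs to $\mathcal N(C)$.*

**Proof.** By Lemma 2(ii), we may assume $p=2$. Fix a group $\Pi=\langle a_1,\dots,a_m\mid r_1,\dots,r_k\rangle$ as in (F3).

*Step 1: a fixed obstacle in $\mathbb R^4$.* It is known that $\Pi$ is the fundamental group of a compact polyhedron in $\mathbb R^4$; compare [9]. We need the following explicit form.

Let $\Delta$ be a rational rectangle with $m$ disjoint square holes, so that $\pi_1(\Delta)$ is free on $a_1,\dots,a_m$. Put $X_0=\Delta\times[0,k]\subseteq\mathbb R^3$, and identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}\subseteq\mathbb R^4$.

Given a word $w$ and $j\in\{1,\dots,k\}$, one can compute a simple closed rational polygon in $\Delta\times(j-1,j)$ that is freely homotopic in $X_0$ to $w$. Indeed, concatenate fixed polygonal loops in the interior of $\Delta$ according to $w$, and place the result at height $j-\frac12$. Then move its vertices slightly to rational points, no four of which are coplanar.

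Take such a polygon for $r_j$ in the $j$-th slab, and form the cone over it with apex $(0,0,j-\frac12,1)$. These cones are pairwise disjoint discs, each meeting $X_0$ exactly in its boundary. Let $X$ be their union with $X_0$. Then $X\subseteq\{x_4\ge0\}$, and $\pi_1(X)=\Pi$ by van Kampen's theorem.

The compact polyhedron $X$ is a retract of some neighbourhood in $\mathbb R^4$ [12, Theorem A.7]. Choose a rational cube $D_1$ with $X$ in its interior. Subdivide it into equal closed cubes, so small that those meeting $X$ lie in this neighbourhood. Let $P$ be the union of the small cubes that miss $X$. Then $U=D_1\setminus P$ contains $X$ and retracts onto it. Fix a rational $\delta>0$ with $X_0\times[-2\delta,0]\subseteq U$. All these data depend only on the presentation of $\Pi$.

*Step 2: the polyhedra.* Let $D_2=[-3,3]^2$, and let $E$ be the set of its four vertices. Let $Q=[-2,2]^2$, and let $S$ be the boundary of $[-1,1]^2$. For a word $w$, compute a polygon as in Step 1 and parametrize it by an injective, piecewise affine map $\gamma:S\to X_0$ with rational data. Put
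$$Z_w=(P\times E)\ \cup\ \{((\gamma(e),-\delta),\,2e):\ e\in S\}\subseteq D_1\times D_2.$$
Using rational affine maps, identify $D_2$ with a subset of $C_2$ and choose a surjection $\varphi:C_1\to D_1$. Then $Z_w^\varphi$ is a rational polyhedron computable from $w$. By (F3), it suffices to prove that $Z_w^\varphi\in\mathcal N(C)$ exactly when $w=1$ in $\Pi$.

*Step 3: a game yields a null-homotopy.* Let $M_1,M_2$ realize $Z_w^\varphi$, and put $G(y)=\varphi(M_1(y))$ for $y\in Q$. Then $(\gamma(e),-\delta)\in G(2e)$ for $e\in S$.

If $\varphi(x)\in P$, then $M_2(x)$ contains $E$, hence all of $D_2$. For such an $x$ and $y\in Q$ we have $(x,y)\notin Z_w^\varphi$, so $x\notin M_1(y)$. Thus the compact set $G(Q)$ lies in $U$.

Choose $\varepsilon>0$ so that each convex set $N_y=\{z\in D_1:d(z,G(y))<\varepsilon\}$ lies in $U$. The sets $\{y'\in Q:G(y')\subseteq N_y\}$ form an open cover of $Q$. Triangulate $Q$ so finely that each triangle lies in a member of this cover and $2e\mapsto\gamma(e)$ is affine on each boundary edge. Send each vertex $y$ to a point of $G(y)$, choosing $(\gamma(e),-\delta)$ when $y=2e$, and extend affinely.

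Each triangle is mapped into some $N_y$. So the loop $(\gamma,-\delta)$ is null-homotopic in $U$, and hence so is $\gamma$. Applying the retraction onto $X$ gives $w=1$ in $\Pi$.

*Step 4: a null-homotopy yields a game.* Suppose $w=1$ in $\Pi$. Extend $\gamma$ to a continuous map $g:[-1,1]^2\to X$. Extend it further to $g:D_2\to U$ by
$$g(\rho e)=(\gamma(e),(1-\rho)\delta),\qquad e\in S,\ 1\le\rho\le3.$$
Outside $[-1,1]^2$, the map $g$ is injective and has negative fourth coordinate. Therefore two distinct points with the same image both lie in $[-1,1]^2$.

Let $q:D_2\to Q$ be the nearest point projection, and fix $y_0\in2S$. Define $h:D_2\to Q$ by
$$h(y)=(1-\lambda(y))\,q(y)+\lambda(y)\,y_0,\qquad\lambda(y)=\min\{1,\max\{0,2-\|y\|_\infty\}\}.$$
The fixed point set of $h$ is $2S$, and $h$ is constant on $[-1,1]^2$. Hence $h=f\circ g$ for a map $f:g(D_2)\to Q$, which is continuous because $D_2$ is compact. By Tietze's theorem, extend it to a continuous map $f:D_1\to Q$. The correspondences
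$$M_1(y)=\begin{cases}D_1,&y\in E,\\ \{g(y)\},&y\notin E,\end{cases}\qquad M_2(x)=\begin{cases}D_2,&x\in P,\\ \{f(x)\},&x\notin P,\end{cases}$$
are Kakutani, since $E$ and $P$ are closed.

For $y\in E$, the point $(x,y)$ lies on both graphs exactly when $x\in P$. For $y\notin E$, recall that $g(y)\notin P$. So $(x,y)$ lies on both graphs exactly when $x=g(y)$ and $y=h(y)$, that is, when $x=g(y)$ and $y\in2S$. Thus $M_1,M_2$ realize $Z_w$, and Lemma 2(i) gives $Z_w^\varphi\in\mathcal N(C)$. ∎

## 4 Applications to generalized Nash games

In a generalized Nash game, player $i$ must choose from $K_i(x_{-i})$, where $K_i:C_{-i}\rightrightarrows C_i$. The set of equilibria is denoted by $GNG(\theta_i,K_i)$. The Arrow–Debreu theorem, in the form of [6, Theorem 15], assumes that the payoffs are continuous, that the $K_i$ are continuous with non-empty closed convex values, and that the sets of best replies are convex.

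The freedom to choose the constraints does not help with the inverse problem. This is a concave form of the reduction to classical games in [6, Theorem 16].

**Corollary 7.** *As $(\theta_i,K_i)$ ranges over the generalized games on $C$ satisfying these assumptions, $GNG(\theta_i,K_i)$ ranges exactly over $\mathcal N(C)$. Hence Theorems 3, 4 and 6 hold for this class of games, under the same hypotheses on $C$.*

**Proof.** By Berge's theorem the best reply correspondences are Kakutani, so Lemma 1 gives $GNG(\theta_i,K_i)\in\mathcal N(C)$. For the converse, take $K_i\equiv C_i$. ∎

**Remark.** The obstructions come from convexity alone. For a non-empty closed $Z\subseteq C$, give every player the continuous payoff
$$\theta(x)=-\min_{z\in Z}\sum_j\|x_j-z_j\|.$$
Each point of $Z$ is a Nash equilibrium. If $x\notin Z$ and $z$ attains the minimum, then any player with $x_i\ne z_i$ gains by moving to $z_i$. This proves [6, Proposition 13] for non-empty sets and $K_i\equiv C_i$, in our setting.

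For prescribed constraints, that proposition needs a further hypothesis. If all the $K_i$ are single-valued, every feasible point is an equilibrium, whatever the payoffs.

## 5 Application to fixed point theory

Every non-empty closed set $Z\subseteq C$ is the fixed point set of a continuous self-map of $C$; see Robbins [17] and Ward [19]. For $z\in Z$, one such map is $x\mapsto x+\min\{1,d(x,Z)\}(z-x)$. So the inverse problem for Kakutani's theorem has a trivial answer. Theorem 4 shows that the inverse problem for the Debreu–Fan–Glicksberg theorem is complete analytic when $d\ge3$, although the two existence theorems are derived from each other in [6].

For finite sets, Theorem 3 brings us back to the setting of [1, 2], the fixed points of a composite of two interval maps.

**Corollary 8.** *Let $x_1<\dots<x_n$ be points of $[0,1]$, let $y_1,\dots,y_n$ be distinct points of $[0,1]$, and let $\pi(i)$ be the rank of $y_i$. The following are equivalent:*

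*(a) $\{(x_i,y_i):1\le i\le n\}$ is an equilibrium set in $[0,1]\times[0,1]$;*

*(b) there are continuous $f,g:[0,1]\to[0,1]$ such that $f(x_i)=y_i$ for all $i$ and the fixed points of $g\circ f$ are exactly $x_1,\dots,x_n$;*

*(c) there are no indices $j<i<i+1<k$ with both $\pi(j)$ and $\pi(k)$ strictly between $\pi(i)$ and $\pi(i+1)$.*

**Proof.** Here $V$ and $H$ are single-valued, so condition (i) of Theorem 3 holds. The gaps of $A$ are all one-sided exactly when $\pi$ satisfies (c), and those of $B$ exactly when $\pi^{-1}$ does.

Suppose (c) fails for $\pi$ at $i$. Then two consecutive values $l,l+1$ strictly between $\pi(i)$ and $\pi(i+1)$ occur on opposite sides of the positions $i,i+1$. This says that (c) fails for $\pi^{-1}$ at $l$. Hence (c) is invariant under inversion, and it is equivalent to (a).

The correspondences built in the proof of Theorem 3 are now single-valued, hence continuous functions. So (a) implies (b). Conversely, the maps in (b) realize the set in (a), and Lemma 1 applies. ∎

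For four equilibria, exactly the orders $2143$, $2413$, $3142$ and $3412$ are impossible. In general, (c) forbids the vincular patterns $2\underline{14}3$, $2\underline{41}3$, $3\underline{14}2$ and $3\underline{41}2$. The middle two define the Baxter permutations, of which there are $O(8^n)$; see [5, 11]. Thus $n$ independent uniform points of the square form an equilibrium set with probability $O(8^n/n!)$.

## 6 Conclusions

We have determined when the inverse Nash problem for continuous quasi-concave payoffs has a Borel criterion. Among games with at least two players and compact convex strategy sets of positive finite dimension, this happens exactly for two players choosing from intervals, and Theorem 3 gives the criterion. For rational polyhedra, the problem is decidable in the square and undecidable in $[0,1]^4\times[0,1]^2$. We do not know the smallest dimensions in which undecidability occurs. In particular, we leave open the case $[0,1]^2\times[0,1]^2$.
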